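# Limits of BayGO: Learning With the Most Divergent Neighbor Has No Computable Time Guarantee

Claude

*Autonomous unpublished manuscript*

***Abstract*—BayGO is a decentralized Bayesian learning scheme in which each agent pools its posterior with that of the neighbor at the largest Kullback-Leibler (KL) divergence. It was proposed with a convergence bound that takes effect after logarithmically many rounds. We determine what worst-case guarantee is possible for finite parameter sets. For every rational self-weight in (0,1), we show that BayGO on a star can simulate any counter program. Our models are well specified, the data are i.i.d., and each agent alone would learn exponentially fast. The observed likelihood ratios are bounded, although the true label distribution does not have full support. On these models, BayGO can reject the truth almost surely, and whether it learns is undecidable. Over the instances on which it does learn, its worst-case learning time is a beeping busy beaver function, up to a polynomial change of argument. No computable function bounds this time, even with access to a halting oracle. The results persist when every link is forced to keep a positive weight.**

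***Index Terms*—Bayesian learning, social learning, graph optimization, KL divergence, lower bounds, undecidability.**

## I. Introduction

In decentralized learning, agents estimate a common parameter without exchanging their data. A standard method alternates a local Bayesian update with a weighted geometric average of neighboring posteriors. The weights affect the speed of learning, but the best choice depends on the unknown parameter.

AlShammari, Weeraddana, and Bennis [1] proposed choosing the weights from the posteriors themselves. In their BayGO algorithm, each agent listens to the neighbor whose posterior is farthest from its own in KL divergence. The weights then depend on the same data that they aggregate. We ask how strong a general guarantee for this feedback loop can be.

### A. Related Works

For weights that do not depend on the data, explicit finite-time bounds are known on fixed [2] and time-varying [3] graphs. Averaging over time-varying graphs can take time exponential in the number of agents [4]. Selection by largest disagreement is analyzed in [5] for doubly stochastic exchanges, which preserve the network average. BayGO's exchanges need not preserve it. Recently, [6] represented heterogeneous aggregation rules as log-linear updates with random weights and bounded their learning rates.

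Computational hardness is known for other network dynamics. Computing the decisions of fully Bayesian agents is PSPACE-hard [7], and convergence of majority diffusion is PSPACE-complete [8]. Continuous-time no-regret learning in games is Turing complete [9]. Closest to our work, Chazelle [10] proved that state-dependent averaging is Turing complete when the communication rule is designed for the simulated machine. Here the rule is prescribed, only one agent has a choice to make, and the program must fit inside a statistically correct model.

We borrow three ideas. Storing counters in the coordinates of a walk is used in Gamarnik's undecidability theorem for constrained random walks [11]. The clock system of Section III-C is a version of the Waterfall Model [12], which is known to be Turing complete. The beeping busy beaver function comes from [13].

### B. Contributions and Organization

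Our contributions, all for finite parameter sets and rational algorithm parameters, are as follows.

- We encode any counter program in a well-specified star network on which BayGO learns exactly when the program executes marked instructions finitely often (**Theorem 1**).
- We deduce that BayGO can reject the truth almost surely, and that learning is undecidable on one fixed network in which only the common prior varies (**Corollary 1**).
- We bound the worst-case learning time from above and below by the same function, with polynomially related arguments (**Theorem 2**).
- On the instances that give the lower bound, all data-independent weights learn in logarithmic time (**Proposition 1**). The construction also refutes the connectivity and rate guarantees stated in [1] (**Section IV**).

*Paper Organization:* Section II gives the model. Section III states the results and the construction. Section IV makes the comparisons, and Section V concludes. The proofs are in the Appendix.

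*Notation:* Logarithms are natural unless indicated. We write $\boldsymbol e_k$ for a coordinate vector, $\boldsymbol C_k$ for row $k$ of a matrix $\boldsymbol C$, and $C(k,k')$ for an entry. We set $0^0=1$.

## II. System Model and Problem Formulation

There are $M\ge2$ agents on a connected undirected graph, and $\mathcal S_i$ is the neighbor set of agent $i$. The parameter set $\Theta$ has $K$ elements, including the true parameter $\theta^*$. In round $t\geq1$, agent $i$ draws an input-label pair $(x_i^t,y_i^t)$ uniformly from a finite dataset $\mathcal D_i$, independently of all other draws. Starting from a common prior $\mu^0$, it computes

$$\tilde\nu_i^t(\theta)\propto l(y_i^t|x_i^t,\theta)\,\mu_i^{t-1}(\theta),\qquad \mu_i^t(\theta)\propto\prod_j\tilde\nu_j^t(\theta)^{[\boldsymbol W^t]_{ij}}.\tag{1}$$

Let $j_i^t$ maximize $D_{\rm KL}(\tilde\nu_i^t\|\tilde\nu_j^t)$ over $j\in\mathcal S_i$, with ties broken by index. The weights vanish outside $\mathcal S_i\cup\{i\}$, and

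$$[\boldsymbol W^t]_{ii}=\delta,\qquad [\boldsymbol W^t]_{ij}=(1-\delta)\Big((1-\gamma)\mathbb 1\{j=j_i^t\}+\frac{\gamma}{|\mathcal S_i|}\Big),\quad j\in\mathcal S_i.\tag{2}$$

The case $\gamma=0$ is Algorithm 1 of [1]. The case $\gamma>0$ is a natural repair that keeps every link active in every round. We call both BayGO. Throughout, we fix rational numbers $\delta\in(0,1)$, $\gamma\in[0,1)$, and $\zeta\in(0,1/2]$. Implied constants may depend on them.

*Definition 1:* An *instance* consists of the graph, the datasets, a rational likelihood table, the parameter $\theta^*$, and a positive rational prior. Every pair in a dataset must have positive likelihood under every parameter. The instance is *easy* if, in each dataset, the label frequencies at each input $x$ equal $l(\cdot|x,\theta^*)$, and

$$\mathbb E\left[\frac{l(y_i^t|x_i^t,\theta)}{l(y_i^t|x_i^t,\theta^*)}\right]\le\frac12\qquad\text{for all } i\text{ and all }\theta\ne\theta^*.\tag{3}$$

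In an easy instance, the draws are distributed as fresh samples from the true model. By Jensen's inequality, each agent separates $\theta^*$ from every other parameter by a KL divergence of at least $\log 2$.

Condition (3) requires some label to be impossible under $\theta^*$. The usual support condition [3, Assumption 3(b)] allows this. So does [1], which sets the local likelihood to a positive constant outside $\mathcal D_i$. Thus easy instances satisfy Definition 1 and Assumptions 2–4 of [1]. For $\gamma>0$, its connectivity condition, Assumption 1, also holds with $B=1$.

*Definition 2:* BayGO *learns* on an instance if $\tilde\nu_i^t(\theta^*)\to1$ almost surely for every $i$. The *learning time* is then the least $N\ge1$ such that

$$\mathbb P\big(\tilde\nu_i^t(\theta^*)\ge\tfrac12\ \text{ for all } i\text{ and all }t\ge N\big)\ge1-\zeta.$$

Let $N_{\max}(n)$ be the largest learning time among instances on which BayGO learns and whose explicit description has at most $n$ bits.

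Our problem is to determine the growth of $N_{\max}$.

## III. Limits of Learning With Graph Optimization

### A. Counter Programs

A *program* acts on nonnegative integer counters. It is a finite list of instructions of two kinds:

- $\mathrm{inc}(c;q')$ adds one to counter $c$ and goes to instruction $q'$.
- $\mathrm{test}(c;q',q'')$ subtracts one from $c$ and goes to $q'$ if $c>0$, and otherwise goes to $q''$.

Such programs simulate Turing machines [14]. Some instructions are *marked*, and a step is marked if it executes one of them. Programs start at their first instruction and run forever, with halting represented by an unmarked loop.

Consider the programs that have at most $n$ instructions, start with zero counters, and take finitely many marked steps. Let $\mathsf B(n)$ be the largest index of a marked step among them. This is the counter-program version of the beeping busy beaver function [13].

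### B. Learning Time Analysis

*Theorem 1:* From a program with $n$ instructions and its initial counter values, one can compute an easy instance on a star. For this instance there are deterministic rounds $2\le t_1<t_2<\cdots$ such that:

(a) If finitely many steps are marked, there is a constant $\Gamma$ with $1-\tilde\nu_i^t(\theta^*)\le\Gamma2^{-t}$ for all $i$, all $t$, and all sequences of draws.

(b) If step $r$ is marked, then
$$\mathbb P\big(\max_i\tilde\nu_i^t(\theta^*)>2^{-t}\big)\le2^{-t}\qquad\text{for }t_r\le t\le t_{r+1}.$$

The initial counter values affect only the prior. If they are zero, the instance can instead be chosen with a uniform prior and a description of length polynomial in $n$.

*Proof:* See Appendix C. □

*Corollary 1:*

(a) There is an easy star instance with a uniform prior on which, almost surely, $\max_i\tilde\nu_i^t(\theta^*)\le2^{-t}$ for all large $t$.

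(b) Whether BayGO learns on an easy star instance is undecidable, even with a halting oracle. This holds when the prior is required to be uniform. It also holds for one fixed star, with fixed datasets and likelihoods, when the prior is the input.

*Proof:* See Appendix D. □

One might still hope for a useful time bound under the promise that BayGO learns. The next theorem rules this out.

*Theorem 2:* There are $\alpha_1>0$ and an integer $\alpha_2$ such that, for all large $n$,

$$\mathsf B(\lfloor n^{\alpha_1}\rfloor)\le N_{\max}(n)\le\mathsf B(\alpha_2n).\tag{4}$$

The lower bound holds already for easy star instances with uniform priors. No function computable with a halting oracle bounds $N_{\max}$ from above.

*Proof:* See Appendix D. □

### C. From Programs to Clocks

A *clock system* has a vector $\boldsymbol X^t$ of integer levels, one per clock. In each round the lowest clock *fires* and adds its row of a fixed matrix:

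$$k_t=\arg\min_kX^t(k),\qquad m_t=X^t(k_t),\qquad\boldsymbol X^{t+1}=\boldsymbol X^t+\boldsymbol C_{k_t}.\tag{5}$$

The clocks will be the false parameters, and the levels will approximate their scaled negative log-posteriors. The center of the star, which we call the hub, will select a leaf that most strongly refutes its favorite false parameter. That leaf's data will supply $\boldsymbol C_{k_t}$.

*Constants:* Put $\lambda=2\delta-1$ and $\kappa=(1-\gamma)(1-\delta)(1-|\lambda|)$. Choose $h\ge12\log2$ so that $h$ and $h'=2h/(1-\gamma)$ are integer multiples of $\log2$. Put $R=5h/\kappa$. Choose an integer multiple $b$ of $\log2$ with

$$\log(b/2)\ge R+4096h/\kappa^2,\tag{6}$$

and put $J=512e^b$.

*Padding:* Add a new counter, initially zero. Before each original instruction, insert an increment of this counter. If the instruction is marked, follow the increment by a test that loops until the new counter is empty. Redirect the start and all original jumps to the inserted increments. No increment now jumps to itself. The word "step" will still refer to the original program.

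*Program clocks:* The set $\mathcal A$ has one clock for each counter $c$, one for each padded instruction $q$, and two more, $q^+$ and $q^0$, for each test $q$. The clocks $q^+$ of the inserted tests are called *drain clocks*.

A configuration with current instruction $q$ and counter values $n_c$ is encoded by $\chi(q)=0$, $\chi(c)=2n_c+1$, and $\chi(a)=4$ for all other $a\in\mathcal A$. Let $\boldsymbol Z$ be the sum of $\boldsymbol e_{q^0}$ over all tests. Define a matrix $\boldsymbol A$ and numbers $g_a=9-A(a,a)$ as follows.

| Clock $a$ | Row $\boldsymbol A_a$ | $g_a$ |
|---|---|---|
| $q=\mathrm{inc}(c;q')$ | $4\boldsymbol e_q-4\boldsymbol e_{q'}+2\boldsymbol e_c$ | 5 |
| $q=\mathrm{test}(c;q',q'')$ | $4\boldsymbol e_q-4\boldsymbol e_{q^+}-3\boldsymbol e_{q^0}-2\boldsymbol e_c$ | 5 |
| $q^+$ | $4\boldsymbol e_{q^+}+3\boldsymbol e_{q^0}-4\boldsymbol e_{q'}$ | 5 |
| $q^0$ | $4\boldsymbol e_{q^+}+3\boldsymbol e_{q^0}-4\boldsymbol e_{q''}+2\boldsymbol Z$ | 4 |
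| counter $c$ | $2\boldsymbol e_c-2\boldsymbol Z$ | 7 |

*The full system:* Let $U$ be a positive multiple of 3 and put $n_0=\lfloor\kappa U/10\rfloor$. The clock set $\mathcal F$ and the initial levels $\boldsymbol X^1$ consist of:

- the program clocks, at $U$ times the encoding of the initial configuration;
- $3U$ *plain ticks*, at $1,4,\dots,9U-2$;
- $3U$ *noisy ticks*, at $2,5,\dots,9U-1$;
- $n_0$ *starters*, at $-n_0,\dots,-1$.

Plain ticks and starters give averaging transients time to decay. Noisy ticks will suppress $\theta^*$. We choose $U$ so that

$$U\ge e^{R+2b/\kappa},\qquad72U(1-\kappa)^{n_0}\le\kappa,\qquad60|\mathcal F|\le e^{h(\kappa U-1)/2}.\tag{7}$$

Since $|\mathcal F|=O(n+U)$, we can take $U=O(\log(n+1))$. The second condition gives $n_0\ge1$ and $\kappa U\ge10$.

Set $C(k,k)=9U$ for all $k$. For $a\in\mathcal A$ and $k\neq a$, set

$$C(a,k)=\begin{cases}U\,(A(a,k)+g_a),&k\in\mathcal A,\\8U,&k\text{ is a starter},\\Ug_a,&k\text{ is a noisy tick and }a\text{ is not a drain clock}.\end{cases}$$

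All remaining entries are zero. The table gives $1\le A(a,a)-A(a,k)\le9$ for $k\ne a$. Hence every off-diagonal entry of $\boldsymbol C$ lies in $\{0\}\cup[U,8U]$.

Call round $t$ *noisy* if $k_t$ is a noisy tick. Let $F_t$ count the noisy rounds before $t$, and let $f_t$ count the firings of program clocks before $t$.

*Lemma 1:* The system (5) has the following properties.

(a) No two clocks share a level in $[m_t,m_t+U)$. In particular, $k_t$ is unique and $m_{t+1}>m_t$.

(b) The starters fire in rounds $1,\dots,n_0$ and never again. Moreover, $m_t\le7Uf_t$.

(c) Some clock $k_t'$ satisfies $C(k_t,k_t')=0$ and $X^t(k_t')\le m_t+3$. In particular, $m_{t+1}\le m_t+3$.

(d) If finitely many steps are marked, $F_t$ is bounded. In all cases, there are rounds $2\le t_1<t_2<\cdots$ such that $F_t\ge t/128$ whenever step $r$ is marked and $t_r\le t\le t_{r+1}$.

*Proof:* See Appendix A. □

### D. From Clocks to Likelihoods

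Let $\Theta=\mathcal F\cup\{\theta^*\}$. Each agent $i$ is assigned a vector $\boldsymbol s_i\in\mathbb R^{\mathcal F}$. The hub is agent 0, with $\boldsymbol s_0=\boldsymbol 0$. For each $k\in\mathcal F$, attach:

- $J$ leaves of *type* $k$, with $\boldsymbol s_j=h'\boldsymbol C_k$;
- $(Jh'/\log2)\sum_{k'}C(k',k)$ *balancing leaves*, with $\boldsymbol s_j=-(\log2)\boldsymbol e_k$.

Thus $\sum_j\boldsymbol s_j=\boldsymbol 0$. Put $\rho_i=e^{-b}$ for leaves whose type is a noisy tick, and $\rho_i=0$ for all other agents.

Agent $i$ has the single input $i$, and the labels are $0,1,2$. For $k\in\mathcal F$, set

$$\begin{aligned}l(0|i,\theta^*)&=1-\rho_i,&l(0|i,k)&=\tfrac14(1-\rho_i)e^{-s_i(k)},\\ l(1|i,\theta^*)&=\rho_i,&l(1|i,k)&=\tfrac14\rho_ie^{b-s_i(k)}.\end{aligned}\tag{8}$$

Label 2 receives the remaining probability. If $\rho_i=0$, the dataset is the single pair $(i,0)$. Otherwise it has $e^b-1$ copies of $(i,0)$ and one copy of $(i,1)$. The prior is $\mu^0\propto e^{-\boldsymbol z^0}$, where

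$$z^0(k)=hX^1(k),\qquad z^0(\theta^*)=h\lceil72U/\kappa\rceil.$$

All probabilities are rational. The expectation in (3) equals $l(0|i,k)+l(1|i,k)\le1/2$, so the instance is easy.

*Lemma 2:* For every sequence of draws and every $t$, the hub selects a leaf of type $k_t$. The divergence to this leaf is at least $(1-\tilde\nu_0^t(\theta^*))U$. Conditioned on $\mathcal F$, the posterior $\tilde\nu_0^t$ gives $k_t$ probability at least $0.95$.

*Proof:* See Appendix B. □

The simulation therefore continues however much mass $\theta^*$ has. The draws affect only which leaf of the correct type is selected.

## IV. Comparison With Baselines and Earlier Guarantees

The constants in (6) and (7) are too large for numerical experiments, so the comparisons are analytical.

### A. Data-Independent Graphs

The next result covers isolated agents and the fixed star and fully connected baselines of [1].

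*Proposition 1:* Run (1) on an easy instance with a uniform prior, using any row-stochastic matrices chosen independently of the draws. Then $\mathbb E[1-\tilde\nu_i^t(\theta^*)]\le K2^{-t}$, and the learning time is at most $\lceil\log_2(4MK/\zeta)\rceil$.

*Proof:* See Appendix E. □

The delay in Theorem 2 is thus caused by the graph optimization itself.

### B. The Guarantees Stated for BayGO

*Connectivity:* Lemma 1 of [1] asserts that the selected graphs are $B$-strongly connected for some finite $B$. With $\gamma=0$, nobody in our instance ever listens to a balancing leaf. The assertion is therefore false.

*Convergence rate:* Theorem 2 of [1] asserts that, with probability $1-\zeta$, every false parameter has mass below $e^{-t(\Lambda-\epsilon)}$ after a logarithmic number of rounds. Here $\Lambda=\sum_{j\neq i}[\boldsymbol W^t]_{ij}D_{\rm KL}(\tilde\nu_i^t\|\tilde\nu_j^t)$.

Apply Section III-D to a program whose steps are all marked. By Theorem 1(b) and the Borel–Cantelli lemma, $\tilde\nu_0^t(\theta^*)\to0$ almost surely. By Lemma 2, in every sufficiently late round the hub has $\Lambda\ge\kappa U/2\ge5$ and gives a false parameter mass at least $0.9$. The bound thus fails for the weights (2). This includes $\gamma>0$, where all the numbered assumptions of [1] hold.

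## V. Conclusion

Choosing the most divergent neighbor can turn a problem that each agent solves alone in logarithmic time into an arbitrary computation. Equation (4) locates the resulting worst-case learning time up to a polynomial change of argument. Any computable guarantee must restrict the models or change the rule. Adjusting $\delta$ or adding the uniform weights in (2) does not suffice.

These are worst-case results, and they do not contradict the experiments in [1]. The construction uses very large constants, exactly tuned likelihoods, and a label that never occurs under the truth. We leave open whether the results extend to well-specified models with full support or to Gaussian posteriors.

## Appendix

### A. Proof of Lemma 1

First run the rule "the lowest clock adds its row" with the matrix $\boldsymbol A$, starting from an encoded configuration. Clock $q$ is the unique minimum, at 0. If $q$ is an increment, its row produces the next configuration. If $q$ is a test, its row gives $\chi(q^+)=0$, $\chi(q^0)=1$, and $\chi(c)=2n_c-1$. There are two cases.

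- If $n_c>0$, then $q^+$ fires at 0 and produces the next configuration.
- If $n_c=0$, then $c$ fires at $-1$. This restores $\chi(c)=1$, lowers $q^0$ to $-1$, and lowers the other clocks in $\boldsymbol Z$ to 2. Then $q^0$ fires and produces the next configuration.

The minimum is always unique and equals $0$ or $-1$.

In the full system, only program clocks move program clocks. Their levels are therefore $U(\chi(a)+G_t)$, where $\boldsymbol\chi$ follows the run just described and $G_t\le7f_t$ is the sum of $g_a$ over earlier program firings.

*(a), (b):* We have $m_t\le UG_t\le7Uf_t$. The starters are the only clocks with negative initial levels, so they fire first. A starter that has fired has level at least $8U(f_t+1)\ge m_t+U$.

At most one program clock lies below $m_t+U$, and its level is a nonnegative multiple of 3. Each tick family always occupies $3U$ consecutive positive levels in its own nonzero residue class modulo 3. Indeed, a firing tick moves to the end of its family, and a program firing shifts the whole family by a multiple of 3. This proves (a) and (b) inductively. Since $m_t\to\infty$, program clocks fire infinitely often.

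*(c):* For $t\le n_0$, take $k_t'=k_{t+1}$, which is at level $m_t+1$. For $t>n_0$, take the lowest plain tick other than $k_t$. Its level is at most $m_t+3$, because $m_t\geq0$ and plain ticks fire successively at $1,4,7,\dots$.

*(d):* Let $d_t$ count the firings of drain clocks before $t$. The lowest noisy tick has level

$$2+3F_t+U(G_t-5d_t).\tag{9}$$

In a noisy round this is below $UG_t$, so $3F_t<5Ud_t$. If finitely many steps are marked, then $d_t$ is bounded, and hence so is $F_t$.

Let $t_r$ be the round in which the inserted increment preceding step $r+1$ fires. Each of the first $r$ steps uses one program firing for its inserted increment, at most three for the final test of the new counter, and at most three for its own instruction. The new counter is decremented at most $r$ times in total, at two firings each. Hence $f_{t_r}\le9r$ and $m_{t_r}\le63rU$. Since $m_t\ge t-1-n_0$, we get $t_r\le64rU$.

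If step $r$ is marked, then $d_{t_r}=r$. At round $t_r$, the level (9) exceeds $m_{t_r}=UG_{t_r}$. Therefore $F_{t_r}\ge rU\ge t_{r+1}/128$, which proves (d).

### B. Proof of Lemma 2

*Step 1: Solving the recursion.* Let $\boldsymbol\ell$ equal $\log4$ on $\mathcal F$ and 0 at $\theta^*$, and put $s_i(\theta^*)=0$. By (8), the negative log-likelihood vector of the label $y_i^t\in\{0,1\}$ is $\boldsymbol\ell+\boldsymbol s_i+by_i^t\boldsymbol e_{\theta^*}$, up to an additive constant. Thus $\tilde\nu_i^t\propto e^{-\boldsymbol z_i^t}$, where $\boldsymbol z_i^t$ starts from $\boldsymbol z^0$, a Bayesian update adds this vector, and pooling takes weighted averages.

For each leaf $j$, define

$$\boldsymbol\sigma_j^t=\sum_{\tau=1}^t\delta^{t-\tau}(\boldsymbol s_j+by_j^\tau\boldsymbol e_{\theta^*}),\qquad w_j^t=\sigma_j^t(\theta^*)\in\Big[0,\frac b{1-\delta}\Big].$$

Every leaf listens only to the hub. Hence $\boldsymbol z_j^t=\boldsymbol u^t+\boldsymbol\sigma_j^t$, where

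$$\boldsymbol u^1=\boldsymbol z_0^1,\qquad\boldsymbol u^{t+1}=\delta\boldsymbol u^t+(1-\delta)\boldsymbol z_0^t+\boldsymbol\ell.\tag{10}$$

Let $j_t$ be the leaf selected by the hub, let $\bar{\boldsymbol\sigma}^t$ be the average of $\boldsymbol\sigma_j^t$ over the leaves, and put

$$\boldsymbol v^t=\tfrac{1-\delta}2\big((1-\gamma)\boldsymbol\sigma_{j_t}^t+\gamma\bar{\boldsymbol\sigma}^t\big).$$

Then $\boldsymbol z_0^{t+1}=\delta\boldsymbol z_0^t+(1-\delta)\boldsymbol u^t+2\boldsymbol v^t+\boldsymbol\ell$. Adding and subtracting (10) and solving gives

$$\begin{aligned}\boldsymbol z_0^t&=\boldsymbol z^0+t\boldsymbol\ell+\sum_{\tau<t}(1+\lambda^{t-1-\tau})\boldsymbol v^\tau,\\ \boldsymbol u^t&=\boldsymbol z^0+t\boldsymbol\ell+\sum_{\tau<t}(1-\lambda^{t-1-\tau})\boldsymbol v^\tau.\end{aligned}\tag{11}$$

Assume inductively that $j_\tau$ has type $k_\tau$ for all $\tau<t$. The balancing leaves make $\bar{\boldsymbol\sigma}^\tau$ vanish on $\mathcal F$, so $\boldsymbol v^\tau=h(1-\delta^\tau)\boldsymbol C_{k_\tau}$ there. On $\mathcal F$, the vectors $\boldsymbol z_0^t$ and $\boldsymbol u^t$ therefore equal $t\log4+h\boldsymbol Y_+$ and $t\log4+h\boldsymbol Y_-$, where

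$$\boldsymbol Y_\pm=\boldsymbol X^1+\sum_{\tau<t}(1\pm\lambda^{t-1-\tau})(1-\delta^\tau)\boldsymbol C_{k_\tau}.\tag{12}$$

*Step 2: Bounding the transients.* The coefficient of round $\tau$ in (12) differs from 1 by at most $|\lambda|^{t-1-\tau}+\delta^\tau$. Both $|\lambda|$ and $\delta$ are at most $1-\kappa$. By (7), replacing the coefficients by 1 for $n_0<\tau<t-n_0$ changes each coordinate by at most

$$18U(1-\kappa)^{n_0}/\kappa\le1/4.\tag{13}$$

Put $t'=\max(t-n_0,1)$. Call a clock *spent* if it is a starter that has fired, or if its level was raised in one of the rounds $t',\dots,t-1$. A clock that is not spent has been raised only in rounds covered by (13). Thus

$$|Y_\pm(k)-X^t(k)|\le1/4\qquad\text{if $k$ is not spent}.\tag{14}$$

All coefficients in $\boldsymbol Y_+$ are at least $\kappa$, so every raise contributes at least $\kappa U$. A spent clock other than a starter therefore has $Y_+(k)\ge X^{t'}(k)-1/4+\kappa U$. A spent starter has fired, and it has $Y_+(k)\ge-n_0+\kappa U+8Uf_{t'}-1/4$.

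By Lemma 1, both $X^{t'}(k)$ and $8Uf_{t'}$ are at least $m_{t'}\ge m_t-3n_0$. Since $4n_0+1/4\le\kappa U/2$,

$$Y_+(k)\ge m_t+\kappa U/2\qquad\text{if $k$ is spent}.\tag{15}$$

The same argument with all coefficients equal to 1 gives (15) for $X^t(k)$. As $\kappa U/2>3$, neither $k_t$ nor $k_t'$ is spent.

*Step 3: Bounding the normalizers.* Lemma 1(a), (14), (15), and (7) give

$$\sum_{k\in\mathcal F\setminus\{k_t\}}e^{-h(Y_+(k)-Y_+(k_t))}\le\sum_{r\ge1}e^{-h(r-1/2)}+|\mathcal F|e^{-h(\kappa U-1)/2}\le\frac1{30}.$$

Let $\boldsymbol\pi$ be $\tilde\nu_0^t$ conditioned on $\mathcal F$. Then $\pi(k_t)\ge30/31>0.95$. With $\Phi(\boldsymbol z)=-\log\sum_{k\in\mathcal F}e^{-z(k)}$, we also obtain

$$|\Phi(\boldsymbol z_0^t)-t\log4-hm_t|\le h/2.\tag{16}$$

The same bound holds in all earlier rounds.

Put $\phi_\tau=\Phi(\boldsymbol u^\tau)-\tau\log4-hm_\tau$, so that $\phi_1\geq-h/2$. Concavity of $\Phi$, (10), and Lemma 1(c) give $\phi_{\tau+1}\ge\delta\phi_\tau-(1-\delta)h/2-3h$ for $\tau<t$. Hence $\phi_t\ge-h/2-3h/(1-\delta)$.

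Write $H_j=\Phi(\boldsymbol z_j^t)-\Phi(\boldsymbol z_0^t)$. Every entry of $\boldsymbol\sigma_j^t$ is at least $-(\log2)/(1-\delta)$. If $j$ has type $k_t$, then

$$\Phi(\boldsymbol z_j^t)\le z_j^t(k_t')=u^t(k_t')\le t\log4+h(m_t+13/4).$$

Together with (16), these bounds yield

$$H_j\ge-R\ \text{ for all leaves},\qquad H_j\le R\ \text{ for leaves of type }k_t.\tag{17}$$

*Step 4: Comparing the divergences.* Put $p=\tilde\nu_0^t(\theta^*)$ and

$$E_t=2\sum_{\tau<t}\lambda^{t-1-\tau}v^\tau(\theta^*),\qquad\eta_j=z_j^t(\theta^*)-z_0^t(\theta^*)=w_j^t-E_t.$$

Since $0\le v^\tau(\theta^*)\le b/2$, we have $|\eta_j|\le2b/\kappa$. The log-odds of $\theta^*$ at agent $i$ are $\Phi(\boldsymbol z_i^t)-z_i^t(\theta^*)$. Those of leaf $j$ exceed those of the hub by $\Delta_j=H_j-\eta_j$.

Let $L_j=\sum_{k\in\mathcal F}\pi(k)(z_j^t(k)-z_0^t(k))$. The chain rule for KL divergence gives

$$D_j:=D_{\rm KL}(\tilde\nu_0^t\|\tilde\nu_j^t)=(1-p)(L_j-H_j)+\psi(\Delta_j),\tag{18}$$

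where $\psi(\Delta)=(1-p)\Delta+\log(p+(1-p)e^{-\Delta})$ is a divergence between Bernoulli laws. We have $0\le\psi(\Delta)\le(1-p)(\Delta+e^{-\Delta})$.

Let $j$ have type $k_t$, and let $j'$ be any leaf not of that type. By (17),

$$\frac{D_j}{1-p}\ge L_j-R,\qquad\frac{D_{j'}}{1-p}\le L_{j'}+\frac{2b}\kappa+e^{R+2b/\kappa}.$$

The bounds on the entries of $\boldsymbol C$ give $\langle\boldsymbol\pi,\boldsymbol s_j\rangle\ge9h'U\pi(k_t)$ and $\langle\boldsymbol\pi,\boldsymbol s_{j'}\rangle\le h'U(9-\pi(k_t))$. Consequently,

$$L_j-L_{j'}=\frac{1-\delta^t}{1-\delta}\langle\boldsymbol\pi,\boldsymbol s_j-\boldsymbol s_{j'}\rangle\ge h'U/2\ge hU.$$

By (7), $D_j-D_{j'}\ge(1-p)(hU-2U)\ge(1-p)U>0$. The hub therefore selects type $k_t$, at the claimed divergence. This completes the induction.

### C. Proof of Theorem 1

Use the instance of Section III-D and the rounds $t_r$ of Lemma 1. The initial counters enter only through $\boldsymbol X^1$, and hence only through the prior.

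By Lemma 2, $\|\boldsymbol v^\tau\|_\infty\le9hU$. Both $\|\boldsymbol z_0^t-\boldsymbol u^t\|_\infty$ and $\|\boldsymbol\sigma_j^t\|_\infty$ are thus at most $18hU/\kappa$. Since $\Phi$ is 1-Lipschitz in this norm, every leaf in every round satisfies

$$|\Delta_j|\le72hU/\kappa\le z^0(\theta^*).\tag{19}$$

*Part (a):* There are $3UJ$ leaves with $\rho_j>0$ and more than $12U^2J$ balancing leaves. In a round that is not noisy, $w_{j_\tau}^\tau=0$, so $v^\tau(\theta^*)\le b/(8U)\le1/8$.

By Lemma 1(d), only finitely many rounds are noisy. Thus (11) bounds $z_0^t(\theta^*)$ by $t/4$ plus a deterministic constant. It also gives $z_0^t(k)\ge t\log4-hn_0$ for $k\in\mathcal F$. As $\log4-1/4>\log2$, part (a) follows for the hub, and (19) extends it to the leaves.

*Part (b):* Let step $r$ be marked and let $t_r\le t\le t_{r+1}$, so that $F_t\ge t/128$. Call a noisy round $\tau$ *active* if some leaf of type $k_\tau$ draws label 1 in that round.

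The sequence $(k_\tau)$ is deterministic. Noisy rounds are therefore inactive independently, each with probability $(1-e^{-b})^J\le e^{-512}$. By a union bound over sets of rounds, the probability of at least $t/256$ inactive noisy rounds before $t$ is at most $2^te^{-2t}\le2^{-t}$. Outside this event, at least $t/256$ rounds before $t$ are active.

Consider an active round $\tau$, with the notation of Step 4 applied to that round. All leaves of type $k_\tau$ have the same $L_j$ and $H_j$. By (18), the selected leaf maximizes $\psi(\Delta_j)$ among them.

We have $\psi(0)=\psi'(0)=0$ and $\psi''(\Delta)=p_\Delta(1-p_\Delta)$, where $p_\Delta=p/(p+(1-p)e^{-\Delta})$. Since $|(\log\psi'')'|=|1-2p_\Delta|\le1$, integrating twice gives

$$|\Delta|-1\le\frac{\psi(\Delta)}{p(1-p)}\le e^{|\Delta|}-1.\tag{20}$$

Put $Q=R+|E_\tau|+w_{j_\tau}^\tau$. By (17), the selected leaf has $|\Delta_{j_\tau}|\le Q$. A leaf of the same type that has just drawn label 1 has $w_j^\tau\geq b$, and so $|\Delta_j|\ge b-Q$. Now (20) implies $e^Q\ge b-Q$, and hence $Q\ge\log(b/2)$. By (6), every active round satisfies

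$$|E_\tau|+w_{j_\tau}^\tau\ge4096h/\kappa^2.\tag{21}$$

Let $V=\sum_{\tau<t}v^\tau(\theta^*)$, a sum of nonnegative terms. The definitions give $\sum_{\tau<t}|E_\tau|\le2V/\kappa$ and $\sum_{\tau<t}w_{j_\tau}^\tau\le2V/\kappa$. Summing (21) over the active rounds yields $V\ge4ht/\kappa$. By (11),

$$z_0^t(\theta^*)\ge z^0(\theta^*)+\kappa V\ge z^0(\theta^*)+4ht.$$

By (16) and Lemma 1(c), $\Phi(\boldsymbol z_0^t)\le t\log4+3ht$. With (19), the log-odds of $\theta^*$ at every agent are at most $t\log4-ht\le-t\log2$. This proves (b).

*Uniform prior:* With zero initial counters, $X^1(k)\le9U$ for all $k$. Then $e^{z^0(\theta^*)-z^0(k)}$ is a positive integer of size $2^{O(U)}$. Replace each $k\in\mathcal F$ by this many parameters with identical likelihoods, and use the uniform prior.

The updates (1) keep the mass of $k$ equally divided among its copies, and all KL divergences are unchanged. The selections and the mass of $\theta^*$ are therefore unchanged. The new instance is easy. It has $|\mathcal F|2^{O(U)}$ parameters, $O(U|\mathcal F|^2)$ agents, and likelihoods of $O(U)$ bits. Since $U=O(\log(n+1))$, its description has polynomial length.

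### D. Proofs of Corollary 1 and Theorem 2

*Corollary 1:* For (a), apply Theorem 1(b) and the Borel–Cantelli lemma to a single marked instruction that jumps to itself.

More generally, infinitely many marked steps imply $\liminf_t\tilde\nu_i^t(\theta^*)=0$ almost surely. With Theorem 1(a), BayGO learns exactly when finitely many steps are marked.

Take a program that, on input $e$, simulates the $e$th enumerating Turing machine and takes one marked step for each new element enumerated. Deciding whether the enumerated set is finite is $\Sigma_2^0$-complete, and so cannot be done with a halting oracle [15]. Supplying $e$ as an initial counter value changes only the prior. Loading $e$ with increments instead gives instances with uniform priors. This proves (b).

*Lower bound in Theorem 2:* Take a program attaining $r=\mathsf B(m)$. Theorem 1 gives an easy star instance, with a uniform prior and size polynomial in $m$, on which BayGO learns. At round $t_r\ge\max(r,2)$, every agent gives $\theta^*$ mass at most $1/4$ with probability at least $3/4$. The learning time therefore exceeds $\mathsf B(m)$.

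If a function computable with a halting oracle bounded $N_{\max}$, another such function would bound $\mathsf B$. We could then decide whether a program has infinitely many marked steps by asking the oracle whether one occurs after that bound. This contradicts the undecidability above.

*Upper bound in Theorem 2:* On any finite sequence of draws, all posteriors are positive algebraic numbers, because the likelihoods, prior, and weights are rational. Comparing two neighbors amounts to finding the sign of

$$\sum_\theta\tilde\nu_i^t(\theta)\log\big(\tilde\nu_{j'}^t(\theta)/\tilde\nu_j^t(\theta)\big).$$

Baker's theorem [16, Theorem 3.1] states that a linear form in logarithms of nonzero algebraic numbers, with algebraic coefficients, is either zero or exceeds an effectively computable positive number in absolute value. The sign is therefore computable, and so is every finite trajectory.

Let $N_T$ be the least $N\in\{1,\dots,T+1\}$ satisfying the condition of Definition 2 with $t$ restricted to $[N,T]$. It can be computed by enumerating the draws, whose probabilities are rational. The sequence $N_T$ is nondecreasing. By continuity of probability, its limit is the learning time.

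Given an instance of at most $n$ bits on which BayGO learns, a program can load its description into a counter using $O(n)$ instructions, with one doubling loop per bit. A fixed routine then computes $N_1,N_2,\dots$ and takes $N_T-N_{T-1}$ marked steps at stage $T$, where $N_0=0$. The total number of marked steps is the learning time. That time is therefore at most $\mathsf B(\alpha_2n)$.

### E. Proof of Proposition 1

Condition on the weight matrices. Fix $\theta\ne\theta^*$ and let $r_i^t=\tilde\nu_i^t(\theta)/\tilde\nu_i^t(\theta^*)$. By (3), $\mathbb E r_i^1\le1/2$. Independence and the weighted arithmetic-geometric mean inequality give

$$\mathbb E\,r_i^{t+1}\le\tfrac12\sum_j[\boldsymbol W^t]_{ij}\,\mathbb E\,r_j^t.$$

Hence $\mathbb E r_i^t\le2^{-t}$, and summing over $\theta$ proves the first claim. By Markov's inequality, the probability that some agent has $\tilde\nu_i^t(\theta^*)<1/2$ at some $t\ge N$ is at most $\sum_{t\ge N}2MK2^{-t}=4MK2^{-N}$. This proves the second.

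## References

[1] T. AlShammari, C. Weeraddana, and M. Bennis, "BayGO: Decentralized Bayesian learning and information-aware graph optimization framework," *IEEE Trans. Signal Process.*, 2024, doi: 10.1109/TSP.2024.3387277.

[2] A. Lalitha, X. Wang, O. Kilinc, Y. Lu, T. Javidi, and F. Koushanfar, "Decentralized Bayesian learning over graphs," 2019, *arXiv:1905.10466*.

[3] A. Nedić, A. Olshevsky, and C. A. Uribe, "Fast convergence rates for distributed non-Bayesian learning," *IEEE Trans. Autom. Control*, vol. 62, no. 11, pp. 5538–5553, 2017.

[4] A. Olshevsky and J. N. Tsitsiklis, "Degree fluctuations and the convergence time of consensus algorithms," 2011, *arXiv:1104.0454*.

[5] A. Verma, M. M. Vasconcelos, U. Mitra, and B. Touri, "Maximal dissent: A state-dependent way to agree in distributed convex optimization," 2022, *arXiv:2205.00647*.

[6] S. Oukaci, P. Rodríguez Farrés, and J. Cerquides, "Non-Bayesian social learning with heterogeneous and time-varying aggregation rules," 2026, *arXiv:2610.13611*.

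[7] J. Hązła, A. Jadbabaie, E. Mossel, and M. A. Rahimian, "Reasoning in Bayesian opinion exchange networks is PSPACE-hard," 2018, *arXiv:1809.01077*.

[8] D. Chistikov, G. Lisowski, M. Paterson, and P. Turrini, "Convergence of opinion diffusion is PSPACE-complete," 2019, *arXiv:1912.09864*.

[9] G. P. Andrade, R. Frongillo, and G. Piliouras, "No-regret learning in games is Turing complete," 2022, *arXiv:2202.11871*.

[10] B. Chazelle, "The dynamics of influence systems," in *Proc. IEEE FOCS*, 2012, *arXiv:1204.3946*.

[11] D. Gamarnik, "On deciding stability of constrained homogeneous random walks and queueing systems," *Math. Oper. Res.*, vol. 27, no. 2, 2002.

[12] ais523, "The Waterfall Model," Esolang wiki.

[13] S. Aaronson, "The busy beaver frontier," *ACM SIGACT News*, vol. 51, no. 3, 2020.

[14] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[15] R. I. Soare, *Recursively Enumerable Sets and Degrees*. Springer, 1987.

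[16] A. Baker, *Transcendental Number Theory*. Cambridge Univ. Press, 1975.
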